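# Sampled State Constraints in the Linear Regulator Problem: A Strongly Polynomial Algorithm in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous-time linear regulator problem with constant coefficients, a state of fixed dimension $d$, and $n$ linear state inequalities imposed at arbitrary instants. Given the transition matrices of the Hamiltonian system, we decide feasibility and find the optimal control exactly, using a number of arithmetic operations, comparisons, and square roots that is bounded by a polynomial in $n$. The polynomial depends on $d$ only; it is the same for all plants, costs, horizons, instants, and constraints. The proof rests on a decomposition of every multiplier into multipliers with at most $8^d$ atoms, with no cancellation of signs and with a loss in the energy norm depending only on $n$ and $d$. Examples show that $2^d$ atoms may be necessary, and that the explicit solution may have exponentially many pieces even for the double integrator.

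**Key Words.** Linear-quadratic problems, state constraints, strongly polynomial algorithms, quadratic programming, conformal decompositions.

## 1. Introduction

We study the linear regulator problem with state constraints at finitely many instants:

$$\min\ J(u)=\tfrac12\int_a^b\big(x^\top Qx+u^\top u\big)\,dt,\tag{1a}$$
$$\text{s.t. }\ \dot x=Ax+Bu,\qquad x(a)=x^0,\qquad u\in L^2[a,b],\tag{1b}$$
$$l_i^\top x(t_i)\ge g_i,\qquad i=1,\dots,n,\tag{1c}$$

where $x(t)\in\mathbb R^d$, the matrices $A,B,Q$ are constant, $Q$ is symmetric positive semidefinite, and $a\le t_1\le\dots\le t_n\le b$. Instants may coincide, so (1c) can confine the state to any polyhedron at each instant. Terminal and interpolation conditions are included. We assume neither controllability nor a constraint qualification, and the constraints may be of any order.

Dontchev and Kolmanovsky (Ref. 1) treated the double integrator between two piecewise linear obstacles. They showed that the multipliers are discrete measures and obtained a convex program in finitely many variables. They solved it with a general-purpose routine and left the design of methods using its structure to further research. Problem (1) is the basic problem with discrete multipliers for the general regulator of their appendix. We ask how much work its exact solution requires.

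The dual of (1) is a convex quadratic program. For rational data it can be solved in time polynomial in the number of digits (Ref. 2), but this operation count deteriorates when instants cluster, constraints become nearly parallel, or the plant becomes stiff. The explicit approach of Ref. 3 enumerates active sets, and there may be exponentially many of them. The fixed-dimension method of Ref. 4 does not apply, since the number of variables grows with $n$.

Bounds independent of the data, called strongly polynomial, are known for several classes of quadratic programs. These include separable network flows (Ref. 5) and box-constrained problems on forests (Ref. 6); the latter class corresponds to $d=1$. The bounds of Refs. 7–9 are independent of part of the data, but depend on the size or on a condition number of the matrices. For problem (1), those quantities cannot be bounded in terms of $n$ and $d$.

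In this paper, we prove that (1) can be solved in a number of operations polynomial in $n$, for every fixed $d$, uniformly in all other data. We know of no earlier bound of this kind for the general problem (1). There is a reason for fixing $d$. If $A=Q=0$, $B=I$, and all $t_i=b$, then (1c) is an arbitrary system of linear inequalities, and a bound polynomial in $d$ as well is the subject of Smale's ninth problem. The degree of our polynomial is exponential in $d$, and we make no claim of practical efficiency. Control constraints are not covered.

The result is stated in Section 2. The main observation is Theorem 3.1, which decomposes every multiplier into multipliers with boundedly many atoms. It is a relative of the finiteness principles for Lipschitz selections (Ref. 10), where binary trees and the number $2^d$ also occur. In Sections 4 and 5, we solve every convex quadratic program that admits such decompositions. There we adapt three ideas from linear programming: long least-squares steps (Ref. 11), coordinatewise maxima over level sets (Ref. 12), and the description of these maxima by a small family of directions (Ref. 13). Section 6 contains examples. In Section 7 (Appendix), we return to the continuous constraints of Ref. 1.

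## 2. Reduction to Finite Dimensions

Put

$$M=\begin{bmatrix}A&BB^\top\\ Q&-A^\top\end{bmatrix},\qquad \Phi(t)=e^{(t-a)M},\qquad v=(x,\psi),\qquad \Gamma v=(Q^{1/2}x,\,B^\top\psi).$$

For $\nu\in\mathbb R^n$, consider the conditions

$$\dot v=Mv\ \text{ between the instants},\qquad \psi(t-)-\psi(t+)=\sum_{t_i=t}\nu_il_i,\qquad \psi(b+)=0,\tag{2}$$

with $x$ continuous. A solution of (2) is given in closed form by $\nu$ and $v(a-)$.

An *operation* is an addition, subtraction, multiplication, division, comparison, or square root of real numbers. Square roots are needed only roughly: any number in $[\sqrt s,2\sqrt s]$ may be used in place of $\sqrt s$. Throughout,

$$m=8^d,$$

except that one may take $m=2^d$ if $Q=0$ and all eigenvalues of $A$ lie on the imaginary axis.

**Theorem 2.1.** For every $d$, there is an algorithm with input $x^0$, $l_i$, $g_i$, $\Phi(t_i)$, $\Phi(b)$ which either establishes that (1) is infeasible, or finds a solution of (2) such that $u=B^\top\psi$ is the optimal control. It uses at most $Cn^{2m+c_0}$ operations, where $C$ depends only on $d$ and $c_0$ is an absolute constant.

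If the input is rational and square roots are rounded to powers of two, then all numbers computed are rational, with length polynomial in the length of the input.

If $Q=0$ and $A$ is nilpotent, as for any system of integrators, then $\Phi$ is a polynomial and is itself computed by arithmetic operations. Theorem 2.1 is proved at the end of Section 5. We start with the usual dual problem.

Let $v=(x,\psi)$ satisfy (2), with no condition on $x(a)$, and let $\dot y=Ay+Bw$, $y(a)=0$. Integration of $(\psi^\top y)^{\cdot}$ gives

$$\sum_i\nu_i\,l_i^\top y(t_i)=\int_a^b\big(x^\top Qy+\psi^\top Bw\big)\,dt.\tag{3}$$

If $\nu=0$ and $x(a)=0$, then (3) with $y=x$ yields $\Gamma v=0$; hence $x=0$, and then $\psi=0$. Thus the $d$ linear equations $\psi(b+)=0$ determine $\psi(a-)$ uniquely for every $\nu$ and $x(a)$.

Let $v^\nu=(x^\nu,\psi^\nu)$ be the solution with $x(a)=0$. Let $(\bar x,\bar\psi)$ be the solution with $\nu=0$ and $x(a)=x^0$; it gives the unconstrained optimal control $\bar u=B^\top\bar\psi$. Define a matrix $G$ and a vector $q$ by

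$$(G\nu)_i=l_i^\top x^\nu(t_i),\qquad q_i=g_i-l_i^\top\bar x(t_i).$$

For fixed $d$, they are computed from the input in $O(n^2)$ operations. We write $\|\cdot\|_I$ for the $L^2$ norm on an interval $I$.

**Lemma 2.1.** The matrix $G$ is symmetric positive semidefinite. The seminorm $|\nu|_G=(\nu^\top G\nu)^{1/2}$ satisfies

$$|\nu|_G=\|\Gamma v^\nu\|_{[a,b]}\le\|\Gamma v\|_{[a,b]}\qquad\text{for every solution } v \text{ of (2)}.\tag{4}$$

If the problem

$$\min\ F(\nu)=\tfrac12|\nu|_G^2-q^\top\nu,\qquad\text{s.t. }\ \nu\ge0,\tag{5}$$

is unbounded below, then (1) is infeasible. If $\nu^*$ solves (5), then $B^\top(\bar\psi+\psi^{\nu^*})$ solves (1).

**Proof.** By (3), $\nu^\top G\nu'$ is the $L^2$ scalar product of $\Gamma v$ and $\Gamma v^{\nu'}$, for every solution $v$ of (2). This gives the first two assertions.

We have $J(\bar u+w)=J(\bar u)+\frac12\int(y^\top Qy+w^\top w)\,dt$. For the scalar product defined by this integral, (3) says that $B^\top\psi^\nu$ represents the functional $w\mapsto\sum\nu_il_i^\top y(t_i)$. Hence (1) is the problem of projecting the origin onto an intersection of $n$ half-spaces whose normals have Gram matrix $G$, and (5) is its Lagrange dual. □

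## 3. Structure of the Multipliers

A sum $\nu=\sum_j\nu^j$ is called *conformal* if every coordinate $\nu^j_i$ lies between $0$ and $\nu_i$. In this section, $C,C_1,C_2$ are constants depending only on $d$.

**Theorem 3.1.** Every $\nu\in\mathbb R^n$ is a conformal sum of finitely many vectors $\nu^j$, each with at most $m$ nonzero coordinates, such that

$$\sum_j|\nu^j|_G\le K|\nu|_G,\qquad K=C_2^{\,n^2}.$$

We need an estimate in the spirit of Turán's inequality for exponential sums.

**Lemma 3.1.** Let $I$ be a compact interval. Every solution $v$ of $\dot v=Mv$ on $\mathbb R$ is a sum $v^-+v^0+v^+$ of solutions such that

$$\|\Gamma v^+\|_{(-\infty,\max I]}+\|\Gamma v^-\|_{[\min I,\infty)}\le C\|\Gamma v\|_I,\tag{6a}$$
$$\|\Gamma v^0\|_{I'}\le C^n\|\Gamma v\|_I,\tag{6b}$$

for every interval $I'\supset I$ of length at most $n|I|$.

**Proof.** If $|I|=0$, take $v^0=v$. Otherwise, rescale time so that $I=[0,2d]$. The shift $(Zv)(t)=v(t+1)$ acts on the $2d$-dimensional space of solutions.

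Suppose that $Z$ has no eigenvalue with $\rho<|z|<2\rho$, and let $\Pi_\rho$ be its spectral projection for $|z|\le\rho$. Let $p(z)=\prod(1-z/z_j)$, the product being taken over the eigenvalues with $|z_j|\ge2\rho$. For an integer $k\ge0$, let $h_k$ be the Hermite interpolant of $z^k/p(z)$ at the remaining eigenvalues. Eigenvalues are counted with algebraic multiplicity. Then

$$Z^k\Pi_\rho=(ph_k)(Z),\qquad \deg(ph_k)<2d.$$

On the circle $|z|=3\rho/2$, we have $|p|\ge4^{-2d}$. Write $h_k$ in Newton's form and estimate the divided differences by Cauchy's formula on this circle. It follows that the coefficients of $ph_k$ are at most $C(d,\rho)(3\rho/2)^k$ in modulus. Therefore, with a new constant,

$$\|\Gamma\Pi_\rho v\|_{[k,k+1]}\le C(d,\rho)(3\rho/2)^k\|\Gamma v\|_I.\tag{7}$$

Choose $j\in\{1,\dots,2d+1\}$ such that no eigenvalue satisfies $j<|\log_2|z||<j+1$. Let $v^-,v^0,v^+$ be the spectral components of $v$ for

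$$|z|\le2^{-j-1},\qquad 2^{-j}\le|z|\le2^j,\qquad |z|\ge2^{j+1}.$$

Summing (7) with $\rho=2^{-j-1}$ bounds $v^-$ on $[0,\infty)$. With $\rho=2^j$, (7) bounds $v^-+v^0$, and hence $v^0$, on $[0,2dn]$. The reflection $t\mapsto2d-t$ gives the remaining estimates. □

**Proof of Theorem 3.1.** Suppose that $\nu$ has $k>8^d$ nonzero coordinates. Discard the others and number these $1,\dots,k$. We construct numbers $\theta_i$ with

$$\min_i\theta_i=0,\qquad\max_i\theta_i=1,\qquad|\theta\nu|_G\le C_1^n|\nu|_G,\tag{8}$$

where $\theta\nu=(\theta_i\nu_i)$. Then $\nu=\theta\nu+(1-\theta)\nu$ is a conformal sum of vectors with smaller supports, whose seminorms add up to at most $(2C_1^n+1)|\nu|_G$. At most $n$ rounds of such splittings prove the theorem.

Put $t_0=a$, $t_{k+1}=b$, and $I_j=[t_j,t_{j+1}]$. Define solutions $v_0,\dots,v_k$ on $\mathbb R$ by

$$v_0(a)=v^\nu(a-),\qquad v_j(t_j)=v_{j-1}(t_j)-(0,\nu_jl_j).$$

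Thus $v_j=v^\nu$ inside $I_j$, and $\psi_k(b)=0$.

Arrange the indices $1,\dots,k-1$ in a binary tree, the Cartesian tree of the lengths $|I_j|$. The root is the index of a longest interval, and the two subtrees are formed in the same way from the indices to its left and to its right. Every subtree consists of consecutive indices. The intervals of the subtree with root $s$ fill an interval of length at most $n|I_s|$.

The tree has at least $2^{3d}$ nodes, so it contains a path $\mathcal P$ descending from the root with $3d+1$ nodes. For $s\in\mathcal P$, split $v_s$ by Lemma 3.1 with $I=I_s$. Choose numbers $\tau_s$, not all zero and vanishing outside $\mathcal P$, such that

$$\sum_s\tau_sv_s^0=0,\qquad\sum_s\tau_s\psi_s^-(b)=0.\tag{9}$$

This is possible because (9) consists of $3d$ linear equations.

Let $\theta_0=\theta_1$ and $\theta_{s+1}-\theta_s=\tau_s$. Rescaling $\tau$ and adding a constant to $\theta$, we obtain the first two conditions in (8). Then $|\tau_s|\le1$. On $I_j$, let $\tilde v$ be equal to

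$$\tilde v_j=\theta_jv_j+\sum_{s\ge j}\tau_sv_s-\sum_s\tau_sv_s^-.$$

We have $\tilde v_{j-1}-\tilde v_j=\theta_j(v_{j-1}-v_j)$, and $\tilde\psi_k(b)=0$ by (9). Hence $\tilde v$ satisfies (2) for the multiplier $\theta\nu$.

To estimate $\tilde v$, write

$$\tilde v_j=\theta_jv_j+\sum_{s\ge j}\tau_sv_s^+-\sum_{s<j}\tau_sv_s^-+R_j,\qquad R_j=\sum_{s\ge j}\tau_sv_s^0=-\sum_{s<j}\tau_sv_s^0.$$

The terms $v_s^\pm$ are bounded on $I_j$ by (6a), and $R_0=R_k=0$.

Let $0<j<k$. Consider the nodes of $\mathcal P$ that are neither $j$ nor ancestors of $j$. If there are any, they lie in the subtree rooted at the first of them. This subtree does not contain $j$, so they all lie on one side of $j$. Consequently, one of the two expressions for $R_j$ involves only $j$ and its ancestors. For such a node $s$, the interval $I_j$ belongs to the subtree with root $s$, and (6b) applies.

Since $\|\Gamma v_s\|_{I_s}\le|\nu|_G$, we conclude that

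$$\|\Gamma\tilde v\|_{I_j}\le\big(1+2(3d+1)C^n\big)|\nu|_G,\qquad j=0,\dots,k.$$

Together with (4), this proves (8).

If $Q=0$ and the spectrum of $A$ is imaginary, then $v_s^\pm=0$. Moreover, $\Gamma v$ depends only on $\psi$, which solves $\dot\psi=-A^\top\psi$. We may then replace (9) by the $d$ equations $\sum\tau_s\psi_s=0$, and $k>2^d$ suffices. □

We use the theorem in the following form. A finite list $\mathcal D$ of nonzero vectors is a *dictionary for $G$ with constant $K$* if every $\nu\in\mathbb R^n$ is a conformal sum

$$\nu=\sum_{\beta\in\mathcal D}\lambda_\beta\beta,\qquad\lambda_\beta\ge0,\qquad\lambda_\beta|\beta|_G\le K|\nu|_G.\tag{10}$$

In particular, $\mathcal D$ contains a positive multiple of each coordinate vector.

**Corollary 3.1.** A dictionary with the constant $K$ of Theorem 3.1 and at most $(4n)^m$ elements can be computed from $G$ in $Cn^{m+1}$ operations.

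**Proof.** Let $m'=\min(m,n)$. For each set $T$ of $m'$ indices, write the restriction of $|\nu|_G^2$ to $\mathbb R^T$ as a positive combination of the squares of at most $m'$ linear forms. The kernels of these forms and the coordinate hyperplanes divide $\mathbb R^T$ into pointed cones. Put into $\mathcal D$ both directions of every line that is an intersection of $m'-1$ of these hyperplanes. This gives at most $4^{m'}$ vectors, including generators of all the cones.

In each cone, the coordinates and the linear forms have constant signs. So a vector of the cone is a conformal sum of multiples of its generators, and no term has a larger seminorm than the sum. Apply this to the vectors $\nu^j$ of Theorem 3.1 and collect terms. □

## 4. Solving the Dual Problem

In this section and the next, $G$ is any symmetric positive semidefinite matrix, and $G_T$ is its principal submatrix with index set $T$.

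**Theorem 4.1.** Suppose that a dictionary for $G$ with $N$ elements and integer constant $K\ge1$ is given. Then problem (5) can be solved, or shown to be unbounded, in at most $N^2$ times a polynomial in $n+\log N+\log K$ operations.

We use the following result of Ref. 2: a convex quadratic program with rational data can be solved exactly in time polynomial in the binary length of the data. It will be applied only to rounded data.

First, we make the level sets compact. Suppose that some $\beta\in\mathcal D$ satisfies

$$\beta\ge0,\qquad G\beta=0,\qquad q^\top\beta\ge0.\tag{11}$$

If $q^\top\beta>0$, then (5) is unbounded. Otherwise $F$ is constant along $\beta$, so the sign constraints on the support $T$ of $\beta$ can be dropped. They are restored at the end by adding a multiple of $\beta$.

Now minimize over $\nu_T$. Either the infimum is $-\infty$, or we get a problem of the form (5) in the other variables, with seminorm $\min_{\nu_T}|\nu|_G$. Applying (10) to a minimizing extension shows that the nonzero projections of the elements of $\mathcal D$ form a dictionary for the new problem, with the same $K$.

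After at most $n$ such eliminations, no element of $\mathcal D$ satisfies (11). By (10), neither does any nonzero vector. Hence we may assume that the level sets of $F$ in the orthant are compact.

Fix a minimizer $\nu^*$, which is used only in the analysis, and let $r=G\nu^*-q$. Then $r\ge0$, $r^\top\nu^*=0$, and the gap is

$$E(\nu)=F(\nu)-F(\nu^*)=\tfrac12|\nu-\nu^*|_G^2+r^\top\nu.\tag{12}$$

Put

$$P=100(2n)^nN^2K^2,\qquad H=P^{13n},\qquad\Lambda=P^{15n},\qquad L=P^{18n}.$$

Given $\nu\ge0$, let $\Delta$ be the largest decrease of $F$ obtainable by a feasible step $\nu+\lambda\beta$, with $\lambda\ge0$ and $\beta\in\mathcal D$. Let $\mu=P\Delta$.

**Lemma 4.1.** We have $\Delta\le E(\nu)\le\mu$.

**Proof.** The first inequality is clear. Write $E=E(\nu)$ and decompose $\nu^*-\nu$ by (10). By convexity, some term $y$ satisfies $\nabla F(\nu)^\top y\le-E/N$. By (12), $|y|_G^2\le2K^2E$. The point $\nu+\tau y$ with $\tau=1/(2NK^2)$ is feasible by conformality. It lowers $F$ by at least

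$$\tau E/N-\tau^2K^2E=E/(4N^2K^2).\qquad\square$$

Suppose that $\Delta>0$, and let $\sigma\ge\mu$. For each $\beta\in\mathcal D$, consider the largest $\lambda$ such that

$$\nu+\lambda\beta\ge0,\qquad F(\nu+\lambda\beta)\le F(\nu)+\sigma.$$

With one rough square root, compute a step between one half of this $\lambda$ and $\lambda$ itself. Let $c(\sigma)$ be the average of $\nu$ and the $N$ points reached by these steps.

**Lemma 4.2.** We have $E(c(\sigma))\le2\sigma$. Every $z\ge0$ with $E(z)\le\sigma$ satisfies $z\le Pc(\sigma)$. In particular, $c(\sigma)>0$.

**Proof.** The first assertion follows from convexity. If $z_i\le\nu_i$, then $z_i\le(N+1)c_i(\sigma)$.

Otherwise, decompose $z-\nu$ by (10), and take a term $y$ with $y_i\ge(z_i-\nu_i)/N$. We have

$$0\le\nu+y\le\nu+z,\qquad|\nu+y-\nu^*|_G\le(1+2K)\sqrt{2\sigma}.$$

Thus $E(\nu+y)\le11K^2\sigma$, and by convexity the step $y/(11K^2)$ raises $F$ by at most $\sigma$. So one of the averaged points has $i$th coordinate at least $z_i/(22NK^2)$, which gives $z_i\le Pc_i(\sigma)$. Finally, there are positive vectors $z$ with $E(z)\le\sigma$. □

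**Lemma 4.3.** From $c=c(\mu)$, a point $\nu'\ge0$ with $E(\nu')\le E(\nu)/2$ can be computed in a number of operations polynomial in $n+\log P$.

**Proof.** Let $W=G/\mu+\operatorname{diag}(c_i^{-2})$. Gaussian elimination and $n$ rough square roots give a matrix $Y$ such that the eigenvalues of $Y^\top WY$ lie in $[1/4,1]$. The substitution $c+Y\xi$ turns (5) into

$$\min\ \varphi(\xi)=\big(F(c+Y\xi)-F(c)\big)/\mu,\qquad\text{s.t. }\ 1+a_i^\top\xi\ge0.$$

The vectors $a_i$ and the Hessian of $\varphi$ have Euclidean norms at most $1$. The unit ball is therefore feasible. Since $\varphi\ge-2$ on the feasible set, $\nabla\varphi(0)$ has norm at most $3$. By Lemma 4.2, the point $\xi^*$ corresponding to $\nu^*$ has squared norm at most $4(4+nP^2)\le P^4$.

Let $\varepsilon=P^{-6}$ and $\eta=nP^{-4}$. By bisection, round the $a_i$, the gradient, and the Hessian to multiples of $\varepsilon$, keeping the Hessian symmetric. Add $n\varepsilon I$ to the Hessian, replace $1$ by $1-\eta$ in the constraints, and add the bounds $|\xi_j|\le P^2$. The new problem is convex and its coefficients have $O(\log P)$ digits. Solve it by Ref. 2.

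Its feasible points are feasible for the old problem, and they include $(1-2\eta)\xi^*$. On them, the two objectives differ by at most $2n^2P^{-2}$. Also, $\varphi((1-2\eta)\xi^*)\le\varphi(\xi^*)+4\eta$. Hence the solution gives a point $\nu'$ with

$$E(\nu')\le(4n^2P^{-2}+4\eta)\mu\le\mu/(2P)=\Delta/2.\qquad\square$$

Halving the gap does not by itself give a finite algorithm, so we add a long step. Start from $\nu=0$ and repeat the following iteration.

**Step 1.** Compute $\Delta$ and $\mu$. If $\Delta=0$, stop.

**Step 2.** Compute $c=c(\mu)$, $c'=c(P^{16}\mu)$, and the point $\nu'$ of Lemma 4.3.

**Step 3.** Put $e_i=0$ if $c_i'/c_i<P^4$, put $e_i=2$ if $c_i'/c_i>P^{12}$, and put $e_i=1$ otherwise. Apply symmetric Gaussian elimination to the matrix with entries $c_iG_{ij}c_j/(\Lambda\mu)$, always choosing the largest diagonal entry as pivot. Let $S$ be the set of indices whose pivots exceed $1$.

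**Step 4.** Minimize $F$ over the nonnegative points, if there are any, of the affine space

$$\mathcal A=\{y:\ (Gy-q)_i=0\text{ for }i\in S,\ \ y_i=\gamma_{e_i}c_i\text{ for }i\notin S,\ \ (\gamma_0,\gamma_1,\gamma_2)\in\mathbb R^3\}.$$

Let $z$ be the better of this minimizer and $\nu'$.

**Step 5.** Let $T$ be the support of $z$. If $G_T$ is singular, move $z$ along a nonzero vector $\delta$ supported in $T$, with $G\delta=0$ and $q^\top\delta\ge0$, until a coordinate vanishes. Otherwise, move $z$ toward $G_T^{-1}q_T$, extended by zero, until this point is reached or a coordinate vanishes. Repeat until such a point is reached, and take it as the new $\nu$.

In Step 4, $G_S$ is nonsingular, so $\dim\mathcal A\le3$. An extreme point of the set of minimizers is the unique minimizer of $F$ on the intersection of $\mathcal A$ with at most three coordinate hyperplanes. It suffices to examine these $O(n^3)$ intersections.

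Step 5 is Wolfe's minor cycle (Ref. 14), and serves only to keep the numbers short. The vector $\delta$ has a negative coordinate because (11) is excluded. There are at most $n+1$ moves, and none of them increases $F$.

## 5. Finite Convergence

**Theorem 5.1.** The algorithm stops at a solution of (5) after $O(Nn^3\log P)$ iterations.

We first describe the level sets of $E$. Let $\mathcal D^*$ consist of those $\beta\in\mathcal D$ for which

$$\kappa_\beta=\sup\{\lambda:\nu^*+\lambda\beta\ge0\}>0.$$

Such a $\beta$ has negative coordinates only where $r_i=0$, so $r^\top\beta\ge0$. For $\sigma>0$, define

$$\ell_\beta(\sigma)=\min\big\{\kappa_\beta,\ \sqrt\sigma/|\beta|_G,\ \sigma/(r^\top\beta)\big\},$$

where division by zero gives $+\infty$. This number is finite, because the level sets are compact. We say that $\beta$ has *type* $e(\beta)=0$, $1$, or $2$ at $\sigma$ according to which entry gives the minimum. Let

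$$b_i^e(\sigma)=\sum_{e(\beta)=e}\ell_\beta(\sigma)|\beta_i|,$$

with $\nu_i^*$ added when $e=0$, and let $b_i(\sigma)=\max_eb_i^e(\sigma)>0$. For a positive vector $w$, put

$$D_T(w,\sigma)=\det G_T\prod_{i\in T}\frac{w_i^2}{\Lambda\sigma},\qquad V(\sigma)=\max_TD_T(b(\sigma),\sigma),$$

with $D_\emptyset=1$.

We divide $(0,\infty)$ in three stages.

(i) Cut at the points, at most $2N$, where a type changes. On each resulting interval, $b_i^e$ is a multiple of $\sigma^{e/2}$.

(ii) Cut each interval at the points, at most $2n$, where the maximizing $e$ changes for some $i$. Each $D_T(b(\sigma),\sigma)$ is then a monomial with an integer exponent in $[-n,n]$.

(iii) Cut each interval at the points, at most $2n$, where the exponent of $V$ changes.

We obtain at most $(2N+1)(2n+1)^2$ open intervals, which we call *regular*. The next lemma says that one iteration crosses the middle part of any of them.

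**Lemma 5.1.** Let $(\sigma_-,\sigma_+)$ be regular, and let $L^2\sigma_-\le\mu\le\sigma_+/L^2$. Then Step 4 produces a point with gap at most $PL^2\sigma_-$.

**Proof.** Fix $\sigma>0$ with $L^2\sigma_-\le\sigma\le\mu$, and let $\theta=\sqrt{\sigma/\mu}$. It is enough to find a nonnegative point of $\mathcal A$ with gap at most $P\sigma$.

*The exponents.* The points $\nu^*$ and $\nu^*+\frac12\ell_\beta(\mu)\beta$ are feasible and have gap at most $\mu$. By Lemma 4.2, $\nu_i^*\le Pc_i$ and $\ell_\beta(\mu)|\beta_i|\le2Pc_i$.

Conversely, decompose $c-\nu^*$ by (10). Conformality shows that only elements of $\mathcal D^*$ occur, and that $\lambda_\beta\le\kappa_\beta$. Since $E(c)\le2\mu$, we also have $\lambda_\beta|\beta|_G\le2K\sqrt\mu$ and $\lambda_\beta r^\top\beta\le2\mu$. Thus

$$c=\nu^*+\sum_{\beta\in\mathcal D^*}\lambda_\beta\beta,\qquad0\le\lambda_\beta\le2K\ell_\beta(\mu).\tag{13}$$

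Together, these estimates give

$$P^{-2}b_i(\mu)\le c_i\le Pb_i(\mu).\tag{14}$$

The same holds for $c'$ and $P^{16}\mu$, which lies in the same regular interval. If $b_i=b_i^e$ on this interval, then $P^{8e-3}\le c_i'/c_i\le P^{8e+3}$. So Step 3 finds $e_i=e$. The vector $w$ with coordinates

$$w_i=\theta^{e_i}c_i$$

therefore satisfies $w_i/b_i(\sigma)=c_i/b_i(\mu)$.

*A good point near $w$.* Put

$$z=\nu^*+\sum_\beta\theta^{e(\beta)}\lambda_\beta\beta.$$

By conformality, $z\ge0$. The coefficients are at most $2K\ell_\beta(\sigma)$, so (12) gives $E(z)\le4K^2N^2\sigma$.

For $e\ne e_i$, the ratio $b_i^e/b_i$ is a monomial with exponent $\pm\frac12$ or $\pm1$, and it is at most $1$ on the regular interval. Hence it is at most $1/L$ at both $\sigma$ and $\mu$. In $z_i-w_i$, the terms of type $e_i$ cancel, where $\nu_i^*$ counts as a term of type $0$. By (13) and (14),

$$|z_i-w_i|\le2K\sum_{e\ne e_i}\big(b_i^e(\sigma)+\theta^{e_i}b_i^e(\mu)\big)\le\frac{8KP^2}{L}\,w_i\le\frac{w_i}{\Lambda}.\tag{15}$$

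*The set $S$.* Step 3 factors its matrix as $R\operatorname{diag}(p_j)R^\top$, with $|R_{ij}|\le1$ and nonincreasing pivots $p_j\ge0$. The product of the pivots exceeding $1$ is $D_S(c,\mu)$. The Cauchy–Binet formula and Hadamard's inequality give

$$D_T(c,\mu)\le(2n)^nD_S(c,\mu)\qquad\text{for all }T.$$

By (14), replacing $c$ by $b(\mu)$ changes the ratio $D_T/D_S$ by a factor of at most $P^{6n}$. Thus $D_S(b(\mu),\mu)\ge P^{-7n}V(\mu)$.

On the regular interval, $D_S(b(\cdot),\cdot)/V$ is a monomial with integer exponent, bounded by $1$. A nonzero exponent would make its value at $\mu$ at most $L^{-2}<P^{-7n}$. So it is constant. Passing from $b(\sigma)$ to $w$, we get

$$D_T(w,\sigma)\le HD_S(w,\sigma)\qquad\text{for all }T.\tag{16}$$

The numbers in (16) are the principal minors of the matrix $\hat G=(w_iG_{ij}w_j/(\Lambda\sigma))$. Let $X=\hat G_S^{-1}\hat G_{S,S^c}$, and let $\Sigma$ be the Schur complement of $\hat G_S$. For $i\in S$ and $j\notin S$, removing $i$, adding $j$, and exchanging $i$ for $j$ multiply $\det\hat G_S$ by

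$$(\hat G_S^{-1})_{ii},\qquad\Sigma_{jj},\qquad X_{ij}^2+(\hat G_S^{-1})_{ii}\Sigma_{jj},$$

respectively; compare Ref. 15. Hence

$$(\hat G_S^{-1})_{ii}\le H,\qquad\Sigma_{jj}\le H,\qquad|X_{ij}|\le H.\tag{17}$$

*Moving $z$ into $\mathcal A$.* For a vector $\delta$, write $\hat\delta_i=\delta_i/w_i$, so that $|\delta|_G^2=\Lambda\sigma\,\hat\delta^\top\hat G\hat\delta$. Define

$$\delta_j=w_j-z_j\ \text{ for }j\notin S,\qquad\hat\delta_S=-X\hat\delta_{S^c}.$$

By (15) and (17), $|\hat\delta_i|\le nH/\Lambda$ for all $i$, and

$$|\delta|_G^2=\Lambda\sigma\,\hat\delta_{S^c}^\top\Sigma\,\hat\delta_{S^c}\le n^2H\sigma/\Lambda\le\sigma.$$

Both $z$ and $z'=z+\delta$ lie between $3w/4$ and $5w/4$. So $z'\le2z$, and (12) yields

$$E(z')\le2E(z)+\sigma\le P\sigma.$$

Let $\delta'$ minimize $F(z'+\delta')$ over all vectors supported in $S$, with no sign constraints. Then $z'+\delta'\in\mathcal A$, with $\gamma_e=\theta^e$, and $F(z'+\delta')\le F(z')$.

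It remains to check that this point is nonnegative. Let $\tau$ be the largest number in $[0,1]$ with $z'+\tau\delta'\ge0$. Then

$$\tfrac12|\tau\delta'|_G^2\le(\tau-\tfrac12\tau^2)|\delta'|_G^2=F(z')-F(z'+\tau\delta')\le P\sigma.$$

The Cauchy inequality and (17) give $|\tau\hat\delta_i'|^2\le2PH/\Lambda\le1/4$. Hence $z'+\tau\delta'\ge w/4>0$, which forces $\tau=1$. □

**Proof of Theorem 5.1.** By Lemma 4.1, the algorithm stops exactly when $E(\nu)=0$. Every other iteration at least halves the gap.

Suppose that

$$PL^2\sigma_-<E(\nu)<\sigma_+/(PL^2)$$

for some regular interval. Since $E(\nu)\le\mu\le PE(\nu)$, Lemma 5.1 applies, and the gap leaves this range for good. This happens at most once for each regular interval.

In all remaining iterations, $E(\nu)$ is within a factor $PL^2$ of one of the $O(Nn^2)$ cutting points. Each cutting point accounts for at most $2\log_2(PL^2)+1=O(n\log P)$ iterations. □

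**Proof of Theorems 4.1 and 2.1.** The preliminary eliminations and each iteration take at most $N$ times a polynomial in $n+\log P$ operations. So Theorem 5.1 gives Theorem 4.1. For problem (1) with fixed $d$, Corollary 3.1 provides $N\le(4n)^m$ and $\log P=O(n^2)$. With Lemma 2.1, this gives the operation count in Theorem 2.1.

Now let the input be rational. The entries of the successive Schur complements in the preliminary eliminations are ratios of minors. Undoing these eliminations applies at most $n$ affine maps with coefficients of polynomial length.

Every iteration starts from $0$ or from a point $G_T^{-1}q_T$. Its length is bounded by a polynomial independent of the iteration. Steps 1–4 consist of a bounded number of stages, each made of Gaussian eliminations, sums and products of polynomially many numbers, roundings, or the algorithm of Ref. 2. Each stage preserves polynomial length.

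A move in Step 5 replaces $z$ by

$$(z_iy-y_iz)/(z_i-y_i)\qquad\text{or}\qquad z-(z_i/\delta_i)\delta,$$

where $y$ and $\delta$ are obtained from $G,q,T$ by Gaussian elimination. If $z$ is written with a common denominator, each move adds only a polynomial number of digits. This proves the last assertion of Theorem 2.1. □

## 6. Examples

**Example 6.1.** We show that Theorem 3.1 fails for $m<2^d$, whatever the constant $K(n,d)$. Thus the value $2^d$ for integrators is sharp.

Let $A=Q=0$, $B=I$, $n=2^d$, and $t_0=a$. For $1\le j<n$, let $2^{k(j)-1}$ be the largest power of two dividing $j$, and put $k(0)=d+1$. For $0<\varepsilon<1$, choose

$$t_{j+1}-t_j=\varepsilon^{2(d+1-k(j))},\qquad0\le j<n,\qquad b=t_n.$$

Let $p_0=p_n=0$. For $1\le j<n$, let $p_j$ be the $k(j)$th coordinate vector divided by $\sqrt{t_{j+1}-t_j}$. Put $l_i=p_{i-1}-p_i$. The vector $\nu=(1,\dots,1)$ then has $|\nu|_G^2=n-1$.

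Take any $\theta\in\mathbb R^n$, and let $\tau_s=\theta_{s+1}-\theta_s$. On $(t_j,t_{j+1})$,

$$\psi^\theta=\theta_{j+1}p_j+\sum_{j<s<n}\tau_sp_s.$$

For $k<k(j)$, the $k$th coordinate of this vector shows that

$$\Big|\sum_{s>j,\ k(s)=k}\tau_s\Big|\le\varepsilon|\theta|_G.$$

The same is trivially true for $j=n$. Given $s$, subtract these sums for $k=k(s)$ and $j=s\pm2^{k(s)-1}$. We get $|\tau_s|\le2\varepsilon|\theta|_G$.

So every $\theta$ with a zero coordinate satisfies $|\theta_1|\le2n\varepsilon|\theta|_G$. If $\nu$ is a sum of such vectors, their seminorms add up to at least $1/(2n\varepsilon)$. This is unbounded as $\varepsilon\to0$.

**Example 6.2.** Theorem 2.1 cannot be obtained by listing the pieces of the explicit solution. Consider the problem

$$\min\ \tfrac12\int_0^{2k}\ddot x^2\,dt,\qquad\text{s.t. }\ x(0)=\dot x(0)=0,\quad\dot x(2k)=s,$$
$$x(2i)=0,\qquad x(2i-1)\ge g_i,\qquad i=1,\dots,k.$$

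We choose the $g_i$ so that each of the $2^k$ subsets of the inequalities is the active set for some $s$. For $k=1$, take $g_1=0$.

For the induction step, let $\Psi(p)$ be the optimal value on $[0,2k-2]$ with terminal slope $p$. It is a finite convex function. If the last inequality is omitted, cubic interpolation on $[2k-2,2k]$ shows that $p=\dot x(2k-2)$ is determined by

$$-s-2p\in\partial\Psi(p),$$

and that $x(2k-1)=(p-s)/4$. If the last inequality is imposed as an equality, the condition becomes

$$(s-7p)/2+6g_k\in\partial\Psi(p).$$

Fix $2^{k-1}$ slopes $p$ realizing all the earlier active sets, choose $\gamma_p\in\partial\Psi(p)$, and let $g_k$ be sufficiently negative. The value $s=-\gamma_p-2p$ produces the slope $p$ with the last inequality inactive. For $s=2\gamma_p+7p-12g_k$, the relaxed solution has a nonpositive slope at $2k-2$, so $x(2k-1)\le-s/4<g_k$. The last inequality is then active, and the slope is again $p$. This doubles the number of active sets.

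## 7. Appendix: Continuous Constraints for the Double Integrator

The problem of Ref. 1 is to minimize $\|\ddot x\|_{[a,b]}$, with $x$ and $\dot x$ given at both ends, subject to $g\le x\le f$ on $[a,b]$. As there, assume that $g,f$ are continuous and that some trajectory $\tilde x$ with $\ddot{\tilde x}\in L^2$ satisfies the boundary conditions and $g+\delta\le\tilde x\le f-\delta$, with $\delta>0$. Let $u^*$ be the optimal control.

Imposing the inequalities only on a grid of mesh size $h$ gives a problem of the form (1), with $m=4$. Let $(x_h,u_h)$ be its solution. The following estimate is routine; we include it to connect the two problems.

**Proposition 7.1.** Suppose that, inside the grid intervals, $g$ and $f$ have second derivatives bounded independently of the grid. Then $\|u_h-u^*\|_{[a,b]}=O(h)$.

**Proof.** Norms are taken on $[a,b]$. We have $\|u_h\|\le\|u^*\|$. The optimality conditions give $\ddot u_h=\sum\nu_i\delta_{t_i}$ in $(a,b)$, where $\delta_{t_i}$ is the Dirac measure. Here $\nu_i>0$ only at lower contacts, and $\nu_i<0$ only at upper contacts.

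Testing with $\tilde x-x_h$ gives $\delta\sum|\nu_i|\le\int u_h(\ddot{\tilde x}-u_h)\,dt=O(1)$. So $u_h$ is uniformly bounded, and $x_h$ violates the continuous constraints by $O(h^2)$. Hence $(1-\lambda)x_h+\lambda\tilde x$ is feasible for some $\lambda=O(h^2)$, and $\|u^*\|^2\le\|u_h\|^2+O(h^2)$.

Since $u^*$ is feasible for the sampled problem, the projection inequality gives

$$\|u^*-u_h\|^2\le\|u^*\|^2-\|u_h\|^2=O(h^2).\qquad\square$$

## References

1. DONTCHEV, A. L., and KOLMANOVSKY, I. V., *State Constraints in the Linear Regulator Problem: Case Study*, Journal of Optimization Theory and Applications, Vol. 87, pp. 323–347, 1995.
2. KOZLOV, M. K., TARASOV, S. P., and KHACHIYAN, L. G., *The Polynomial Solvability of Convex Quadratic Programming*, USSR Computational Mathematics and Mathematical Physics, Vol. 20, No. 5, pp. 223–228, 1980.
3. BEMPORAD, A., MORARI, M., DUA, V., and PISTIKOPOULOS, E. N., *The Explicit Linear Quadratic Regulator for Constrained Systems*, Automatica, Vol. 38, pp. 3–20, 2002.
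4. MEGIDDO, N., *Linear Programming in Linear Time When the Dimension Is Fixed*, Journal of the ACM, Vol. 31, pp. 114–127, 1984.
5. VÉGH, L. A., *A Strongly Polynomial Algorithm for a Class of Minimum-Cost Flow Problems with Separable Convex Objectives*, SIAM Journal on Computing, Vol. 45, pp. 1729–1761, 2016.
6. DEL PIA, A., and KHAJAVIRAD, A., *Treewidth and the Complexity of Box-Constrained Quadratic Programs*, arXiv:2609.35595, 2026.
7. GRANOT, F., and SKORIN-KAPOV, J., *Towards a Strongly Polynomial Algorithm for Strictly Convex Quadratic Programs: An Extension of Tardos' Algorithm*, Mathematical Programming, Vol. 46, pp. 225–236, 1990.
8. FUJISHIGE, S., KITAHARA, T., and VÉGH, L. A., *An Update-and-Stabilize Framework for the Minimum-Norm-Point Problem*, arXiv:2211.02560, 2022.
9. CUI, B., LI, H., and MIAO, X., *Extending Tardos's Theorem to Separable Convex Quadratic Programming*, arXiv:2610.07465, 2026.
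10. FEFFERMAN, C., and SHVARTSMAN, P., *Sharp Finiteness Principles for Lipschitz Selections*, Geometric and Functional Analysis, Vol. 28, pp. 1641–1705, 2018.
11. VAVASIS, S. A., and YE, Y., *A Primal-Dual Interior Point Method Whose Running Time Depends Only on the Constraint Matrix*, Mathematical Programming, Vol. 74, pp. 79–120, 1996.
12. ALLAMIGEON, X., DADUSH, D., LOHO, G., NATURA, B., and VÉGH, L. A., *Interior Point Methods Are Not Worse Than Simplex*, Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science, 2022.
13. DADUSH, D., KOH, Z. K., NATURA, B., OLVER, N., and VÉGH, L. A., *A Strongly Polynomial Algorithm for Linear Programs with at Most Two Nonzero Entries per Row or Column*, Proceedings of the 56th ACM Symposium on Theory of Computing, 2024; see also arXiv:2610.26073, 2026.
14. WOLFE, P., *Finding the Nearest Point in a Polytope*, Mathematical Programming, Vol. 11, pp. 128–149, 1976.
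15. GU, M., and EISENSTAT, S. C., *Efficient Algorithms for Computing a Strong Rank-Revealing QR Factorization*, SIAM Journal on Scientific Computing, Vol. 17, pp. 848–869, 1996.
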